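# The value of state look-ahead for secret key agreement on less noisy wiretap channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider key agreement over a finite-alphabet wiretap channel whose i.i.d. state $S$ is known non-causally to the sender. Khisti showed that the key rate $I(U;Y)-I(U;Z)$ is achievable whenever $I(U;S)\le I(U;Y)$. For channels on which the receiver is less noisy than the eavesdropper, we find exactly how far this constraint must be relaxed, as a fraction of $H(S)$, to account for every protocol. Relaxing it by $H(S)/e$ turns the achievable rate into an upper bound, and a family of examples shows that no constant below $1/e$ suffices. On the same class, a one-way public link of rate $H(S)/e+\log(H(S)+1)+5$ lets a causal sender reach the non-causal capacity, and the coefficient $1/e$ is again optimal. The examples have large alphabets and small key rates.

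## 1 Introduction

Two terminals can obtain a secret key from a noisy channel, either by wiretap coding [1], [2] or by discussing correlated observations in public [3], [4]. If the channel has a random state that the sender observes, the state is a further source of key material. How well it can be used depends on how early the sender sees it.

Khisti [5], see also [6], studied a sender who knows the whole state sequence in advance, as in the Gel'fand–Pinsker problem [7]. The sender covers the state by a codeword, the receiver decodes that codeword, and its bin index is the key. This gives the rate $I(U;Y)-I(U;Z)$ under the constraint $I(U;S)\le I(U;Y)$. The upper bound in [5] treats the state as a second channel input. On a degraded channel it equals the same expression with the constraint deleted, so the constraint accounts for the whole gap.

In this paper we determine how much of the constraint holds for arbitrary protocols on less noisy channels, a class that contains the degraded channels. Every protocol is matched in rate by an auxiliary variable that violates the constraint by at most $H(S)/e$. We then construct less noisy channels for which $1/e$ cannot be lowered. The constant has an operational meaning. For large $H(S)$, it is the worst-case number of one-way public bits, per bit of state entropy, needed to compensate a sender for losing look-ahead. Without an eavesdropper, a rate logarithmic in $H(S)$ is enough.

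Among related works, secret messages are treated in [8], [9], the message–key tradeoff in [10], [11], and a rate-limited public link in [12]. The most general inner bound we know of is that of Bunin et al. [11]. On less noisy channels its key rate reduces to that of [5], so our examples exceed it as well. Han and Sasaki [13] give an outer bound for degraded channels that is common to causal and non-causal senders. Without secrecy, look-ahead has limited value. The strong functional representation lemma of Li and El Gamal [14] bounds its effect on point-to-point capacity by $\log(H(S)+1)+4$. It has no effect on bipartite networks whose receivers know the state [15], or under non-signaling assistance [16].

Our converse borrows two devices: differentiation along a random subset, as in the area theorem [17], and the integrating factor used to analyze the continuous greedy algorithm [18]. Our causal scheme uses block-Markov state description, as in [13], [19], [20].

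## 2 Problem Setup

The channel $p(y,z|x,s)$ is memoryless and all alphabets are finite. The receiver observes $Y$, the eavesdropper observes $Z$, and the states are i.i.d. with law $p_S$. Logarithms are binary.

A finite random variable $U$ is *admissible* if $U\to(X,S)\to(Y,Z)$ is a Markov chain. Its *gain* and *deficit* are
$$G(U)=I(U;Y)-I(U;Z),\qquad D(U)=I(U;S)-I(U;Y).$$
The channel is *less noisy* if $G(U)\ge0$ for every admissible $U$, under every law of $(X,S)$. Applying this conditionally on $U$ gives
$$I(U';Y|U)\ge I(U';Z|U),\quad\text{that is,}\quad G(U,U')\ge G(U),\tag{1}$$
whenever $(U,U')$ is admissible.

### 2.1 No Public Discussion

The sender has private randomness $W$, independent of $S^n$. It computes the input $X^n$ and a key $K$ from $(W,S^n)$, where the key alphabet has size $2^{O(n)}$. Since $W$ only selects one of finitely many deterministic encoders, we take it to be finite.

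A rate $r$ is achievable if, along a sequence of such codes, the receiver recovers $K$ from $Y^n$ with vanishing error probability, $H(K)\ge nr-o(n)$, and $I(K;Z^n)=o(n)$. The supremum of achievable rates is $C$. Requiring $K$ to be uniform and a function of $W$ alone gives the secret-message capacity $C_{\rm msg}\le C$.

### 2.2 Presence of Public Discussion

Here the sender may also publish one message $\Phi$, a function of $(W,S^n)$, of at most $n\rho$ bits. The receiver decodes from $(Y^n,\Phi)$ and sends nothing. The secrecy condition becomes $I(K;Z^n,\Phi)=o(n)$. The capacity is $C(\rho)$, so that $C(0)=C$.

The sender is *causal* if each $X_i$ is a function of $(W,S^i)$. We write $C_{\rm c}(\rho)$ for the capacity with a causal sender.

## 3 Main Results

For $\rho\ge0$ define
$$R(\rho)=\max_{p_{U,X|S}}\{G(U):\ D(U)\le\rho\}.\tag{2}$$
By the support lemma it is enough to take $|\mathcal U|\le|\mathcal X||\mathcal S|+1$. By compactness, the maximum is attained and $R$ is right-continuous. Theorem 1 of [5] states that $C\ge R(0)$.

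### 3.1 No Public Discussion

We begin with the upper bound.

**Theorem 1.** *Every less noisy channel satisfies*
$$C\le R\big(H(S)/e\big)\tag{3}$$
*and*
$$C_{\rm msg}\le\max_{p_{U,X|S}}\Big[I(U;Y)-\max\big\{I(U;S)-H(S)/e,\ I(U;Z)\big\}\Big].\tag{4}$$

Without the term $H(S)/e$, the right side of (4) is the achievable rate of [8].

The difficulty is that the wiretap converse and the Gel'fand–Pinsker converse use different auxiliary variables. We start from the wiretap auxiliary and reveal to it a random fraction $t$ of the other states. By (1), this cannot reduce its gain. We then choose the law of $t$ so that the unknown entropy terms in the deficit form an exact derivative.

For an arbitrary channel, $C$ depends only on the two marginal channels, and giving $Z$ to the receiver makes the channel degraded. Theorem 1 therefore yields the following bound.

**Corollary 1.** *For every channel,*
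$$C\le\min\ \max_{p_{U,X|S}}\big\{I(U;Y|Z):\ I(U;S)-I(U;Y,Z)\le H(S)/e\big\},$$
*where the minimum is over the channels $p(y,z|x,s)$ with the given marginals.*

Deleting the constraint gives Theorem 2 of [5]. The improvement can be strict. Let $Y$ and $Z$ be erased versions of $(X,S)$ that survive with probabilities $a>b$. Under the degraded coupling the objective is $(a-b)I(U;X,S)$. It reaches the bound of [5] only if $X$ is uniform and independent of $S$, and $U$ determines $(X,S)$. The constraint excludes this when $a(H(S)+\log|\mathcal X|)<(1-1/e)H(S)$.

Our next result shows that the constant is exact.

**Theorem 2.** *For every $\eta>0$ there is a less noisy channel with a uniform state, $H(S)\ge1/\eta$ and $C_{\rm msg}>0$, such that*
$$R(\rho)\le\Big(1-\frac1e+\frac{\rho}{H(S)}+\eta\Big)C_{\rm msg}\qquad\text{for all }\rho\ge0.\tag{5}$$
*Consequently, neither (3) nor (4) holds for all less noisy channels if $1/e$ is replaced by a smaller nonnegative constant.*

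In the example, the sender masks $k$ consecutive states and transmits the same list $k$ times. The channel usually publishes random linear combinations of sublists. The combinations from any $k-1$ uses impose a particular structure on the remaining use, and an occasional private output rewards that structure with key. A single-letter code can impose the same structure only at a deficit of about $(1-1/k)^kH(S)$.

The rates on both sides of (5) are small, and the theorem concerns their ratio. We do not claim that $1/e$ is optimal within the smaller class of degraded channels.

### 3.2 With Public Discussion

Up to a logarithmic shift in $\rho$, the function $R$ describes what a causal sender can achieve.

**Proposition 1.** *For every less noisy channel and every $\rho\ge0$,*
$$C_{\rm c}(\rho)\le R(\rho)\le C_{\rm c}\big(\rho+\log(H(S)+1)+5\big).$$

This converts Theorems 1 and 2 into a statement about look-ahead.

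**Theorem 3.** *For every less noisy channel and every $\rho\ge0$,*
$$C(\rho)\le C_{\rm c}\Big(\rho+\frac{H(S)}e+\log(H(S)+1)+5\Big).\tag{6}$$
*Conversely, for every $0\le c<1/e$ there are less noisy channels with arbitrarily large $H(S)$ for which $C_{\rm c}(cH(S))<C(0)$.*

The linear term is caused by the eavesdropper. If $Z$ is constant, the converse in Section 5.1 does not use causality, and (6) holds without $H(S)/e$.

## 4 Without Public Discussion

This section proves the upper bound and constructs the matching example.

### 4.1 Proof of Theorem 1

For later use we allow a public message, and prove
$$C(\rho)\le R\big(\rho+H(S)/e\big).\tag{7}$$
Fix a sequence of codes achieving rate $r$. Put $V=(W,K,\Phi)$ and $O_i=(Z^{i-1},Y_{i+1}^n)$. Let $G_i$ and $D_i$ denote gain and deficit at time $i$. There is no feedback, so any function of $W$, $S^n$ and the outputs at times other than $i$ is admissible at time $i$.

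#### 4.1.1 Reduction to a deficit bound

Fano's inequality, secrecy, and telescoping of $I(K;Z^{i-1},Y_i^n|\Phi)$ give
$$\begin{aligned}nr-o(n)&\le I(K;Y^n|\Phi)-I(K;Z^n|\Phi)\\&=\sum_i\big[G_i(K,\Phi,O_i)-G_i(\Phi,O_i)\big]\le\sum_iG_i(V,O_i).\end{aligned}\tag{8}$$
The last step uses $G_i\ge0$ and (1).

Next, $I(V;S^n)\le H(K,\Phi|W)$ and $I(V;Y^n)\ge I(K,\Phi;Y^n|W)$. Hence
$$I(V;S^n)-I(V;Y^n)\le H(K,\Phi|W,Y^n)\le n\rho+o(n).\tag{9}$$

We will also average auxiliary variables. Let a finite variable $\Theta$, independent of everything else, select a time $i$ and a variable $U_\Theta$ admissible at that time. Put $U=(\Theta,U_\Theta)$ and $(X,S,Y,Z)=(X_i,S_i,Y_i,Z_i)$. Then $S$ has law $p_S$ and is independent of $\Theta$, and $G(\Theta)\ge0$. Therefore
$$G(U)\ge\mathbb E_\Theta\, G_i(U_\Theta),\qquad D(U)\le\mathbb E_\Theta\, D_i(U_\Theta).\tag{10}$$
It remains to enlarge the variables $(V,O_i)$ so that their average deficit is small.

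#### 4.1.2 Revealing a set of states

For $B\subseteq[n]$ define
$$U_{i,B}=(V,O_i,S_{B\setminus i}),\qquad U_{i,*}=(V,O_i,X_i,S_i),$$
and put
$$\Lambda=\sum_iD_i(U_{i,*})=nH(S)-\sum_iI(X_i,S_i;Y_i),\qquad a(B)=H(S^n|V,Y^n,S_B).$$
The identity $H(Y_i|U)-H(S_i|U)=H(Y_i|U,S_i)-H(S_i|U,Y_i)$ shows that
$$D_i(U)=D_i(U_{i,*})-H(S_i|U,Y_i)+\big[H(Y_i|U,S_i)-H(Y_i|X_i,S_i)\big].\tag{11}$$
We bound the last two terms for $U=U_{i,B}$.

For the first, replace $Z_j$ by $Y_j$ for one $j<i$ at a time. By (1), applied at time $j$ with $U'=S_i$, no replacement increases the conditional entropy of $S_i$. Thus
$$H(S_i|U_{i,B},Y_i)\ge H(S_i|V,Y^n,S_{B\setminus i})=a(B\setminus i)-a(B\cup i).\tag{12}$$

For the second, $H(Y_i|U_{i,B},S_i)\le H(Y_i|V,S_B,Y_{i+1}^n)$. Also $\sum_iH(Y_i|X_i,S_i)=H(Y^n|V,S^n)$, because $(V,S^n)$ determines $X^n$. The brackets in (11) therefore sum to at most
$$I(S^n;Y^n|V,S_B)\le(n-|B|)H(S)-a(B).\tag{13}$$

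#### 4.1.3 Choosing the set

Let $B_t$ contain each index independently with probability $t$, and put $\alpha(t)=\mathbb E\,a(B_t)$. This is a polynomial with $\alpha(1)=0$. Differentiating in each of the $n$ inclusion probabilities gives
$$\alpha'(t)=\sum_i\mathbb E\big[a(B_t\cup i)-a(B_t\setminus i)\big].$$
By (11)–(13),
$$\sum_i\mathbb E\,D_i(U_{i,B_t})\le\Lambda+\alpha'(t)-\alpha(t)+n(1-t)H(S).\tag{14}$$

Draw $i$ uniformly from $[n]$, and independently draw $t\ge0$ with density $e^{-t}$. Select $U_{i,B_t}$ if $t\le1$, and $U_{i,*}$ otherwise. The selector $\Theta$ records only $(i,B_t)$ or $(i,*)$, so it is finite. We have
$$\int_0^1e^{-t}\big(\alpha'(t)-\alpha(t)\big)\,dt=-\alpha(0),\qquad\int_0^1e^{-t}(1-t)\,dt=\frac1e.$$
Hence (10) and (14) give $nD(U)\le\Lambda-\alpha(0)+nH(S)/e$.

Since the channel is memoryless, $\sum_iI(X_i,S_i;Y_i)\ge I(V,S^n;Y^n)$. It follows that
$$\Lambda-\alpha(0)\le I(V,Y^n;S^n)-I(V,S^n;Y^n)=I(V;S^n)-I(V;Y^n).$$
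Every selected variable contains $(V,O_i)$. Using (1), (8) and (10) for the gain, we conclude that
$$G(U)\ge r-o(1),\qquad D(U)\le\frac{I(V;S^n)-I(V;Y^n)}n+\frac{H(S)}e.\tag{15}$$
Now (9) and right-continuity prove (7), and hence (3).

For a secret message with no discussion, $V$ is independent of $S^n$ and $I(V;Y^n)\ge nr-o(n)$. Then (15) gives $r\le\min\{G(U),\,H(S)/e-D(U)\}+o(1)$, which is (4). ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Two lemmas

Less noisy channels are characterized by a convexity condition [21]. The first lemma shows that the convex function involved can be prescribed, up to scale and a small error.

**Lemma 1.** *Let $\mathcal G$ be a nonempty family of subsets of a finite set $\mathcal A$. For a law $p$ on $\mathcal A$, put $v(p)=\max_{\Gamma\in\mathcal G}p(\Gamma)$. For every $\delta>0$ there are a constant $\lambda>0$, a convex function $\psi$ with $|\psi-v|\le\delta$, and a finite channel $A\to(Y^\circ,Z^\circ)$ with input alphabet $\mathcal A$, such that every chain $U\to A\to(Y^\circ,Z^\circ)$ satisfies $I(U;Y^\circ)\le1$ and*
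$$I(U;Y^\circ)-I(U;Z^\circ)=\lambda\big[\mathbb E\,\psi(p_{A|U})-\psi(p_A)\big].\tag{16}$$
*In particular, this channel is less noisy.*

*Proof.* All functions are restricted to the probability simplex, and derivatives are taken in its affine hull. For large $L$, the smooth function
$$\psi_0(p)=\frac1L\ln\sum_{\Gamma\in\mathcal G}e^{Lp(\Gamma)}+\frac\delta3\|p\|_2^2$$
is within $2\delta/3$ of $v$. Its Hessian is at least $2\delta/3$ times the identity.

Let $b$ be the negative of the binary entropy function. Let $\mathcal L$ be the real span of the functions $p\mapsto b(\langle w,p\rangle)$, $w\in(0,1)^{\mathcal A}$. We claim that the $C^2$ closure of $\mathcal L$ contains all polynomials.

Fix $w\in\mathbb R^{\mathcal A}$. For small $|t|$, the function $b(\frac12+t\langle w,p\rangle)$ belongs to $\mathcal L$ and is jointly smooth in $(t,p)$. Its $d$-th difference quotient in $t$ at $0$ therefore converges in $C^2$ to $b^{(d)}(\frac12)\langle w,p\rangle^d$. The coefficient is nonzero for every even $d\ge2$, because
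$$b(\tfrac12+x)=-1+\frac1{2\ln2}\sum_{j\ge1}\frac{(2x)^{2j}}{j(2j-1)}.$$
The $d$-th powers of linear forms span the homogeneous polynomials of degree $d$. On the simplex, multiplying monomials by powers of $\sum_ap(a)=1$ makes any polynomial homogeneous of even degree. This proves the claim.

Polynomials approximate $\psi_0$ in $C^2$. Hence there is a finite sum
$$\psi(p)=\sum_jc_j\,b(\langle w_j,p\rangle)$$
that is convex and within $\delta/3$ of $\psi_0$. We may take it to be nonzero. Put $\lambda=1/\sum_j|c_j|$.

On input $a$, the channel draws an index $j$ with probability $\lambda|c_j|$ and then a bit with mean $w_j(a)$. Both outputs contain $j$. The bit goes only to the receiver if $c_j>0$, and only to the eavesdropper if $c_j<0$. Given $j$, its mutual information with $U$ is $\mathbb E\,b(\langle w_j,p_{A|U}\rangle)-b(\langle w_j,p_A\rangle)$, which is at most $1$. Summing over $j$ gives (16), and Jensen's inequality shows that (16) is nonnegative. ∎

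The second lemma is a variant of the usual hashing estimate [22]. It says that a random linear map retains nearly as much entropy as any function with the same range.

**Lemma 2.** *Let $X\in\mathbb F_q^N$ and $E$ be finite random variables. Let $A$ be a uniform $m\times N$ matrix over $\mathbb F_q$, independent of $(X,E)$. For every function $\varphi:\mathbb F_q^N\to\mathbb F_q^m$,*
$$H(AX|A,E)\ge H(\varphi(X)|E)-1.$$

*Proof.* Condition on a value of $E$, and let $p$ be the law of $X$. For fixed $x$, the average over $A$ of $\Pr(AX=Ax\,|\,A)$ is at most $p(x)+q^{-m}$. By Jensen's inequality,
$$H(AX|A)\ge-\mathbb E\log\big(p(X)+q^{-m}\big).$$
Let $\pi$ be the equal mixture of the law of $\varphi(X)$ and the uniform law on $\mathbb F_q^m$. Then
$$H(\varphi(X))\le-\mathbb E\log\pi(\varphi(X))\le1-\mathbb E\log\big(p(X)+q^{-m}\big).\qquad∎$$

#### 4.2.2 Channel Construction

Fix an integer $k\ge2$, a prime $q$, and small $\varepsilon,\delta>0$. For $B\subseteq[k]$ put
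$$m_B=(k-1)^{k-|B|},\qquad\ell=\sum_{B\subseteq[k]}m_B=k^k,\qquad\beta=\frac{m_\emptyset}{\ell}=\Big(1-\frac1k\Big)^k.$$
The state is uniform on $\mathbb F_q^\ell$, so $H(S)=\ell\log q$. The input is a list $x=(x(1),\dots,x(k))$ of $k$ vectors in $\mathbb F_q^\ell$. We write $x(B)$ for the concatenation of the entries indexed by $B$.

Call $f:\mathcal X\to\mathcal S$ *local* if
$$f(x)=\gamma\big((\varphi_B(x(B)))_{B\ne\emptyset}\big)$$
for some function $\gamma$ and some functions $\varphi_B$ with values in $\mathbb F_q^{m_B}$. None of these functions need be linear. Apply Lemma 1 to $\mathcal A=\mathcal X\times\mathcal S$ and the graphs of the local functions, so that
$$v(p)=\max_{f\text{ local}}\ p\{S=f(X)\}.$$

In each use the channel independently picks one of two modes, and shows the mode in both outputs.

- **Public mode**, with probability $1-\varepsilon$. For every nonempty $B$ it draws an independent uniform $m_B\times|B|\ell$ matrix $A_B$. Both outputs consist of the matrices $\mathbf A=(A_B)_B$ and the products $\mathbf AX=(A_BX(B))_B$.
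- **Test mode**, with probability $\varepsilon$. The outputs are $(Y^\circ,Z^\circ)$ from Lemma 1, with input $(X,S)$.

The public mode contributes nothing to the gain. Thus, under any input law,
$$G(U)=\varepsilon\lambda\big[\mathbb E\,\psi(p_{X,S|U})-\psi(p_{X,S})\big]\ge0,\tag{17}$$
and the channel is less noisy.

#### 4.2.3 Encoding

Group the channel uses into blocks of length $k$. Let $M=(M_1,\dots,M_k)$ be uniform on $(\mathbb F_q^\ell)^k$ and independent of the states. In every use of the block, send
$$X=(S_1+M_1,\dots,S_k+M_k).$$
This defines a memoryless wiretap channel from $M$ to $(Y^k,Z^k)$. By the wiretap coding theorem [2],
$$kC_{\rm msg}\ge I(M;Y^k)-I(M;Z^k).\tag{18}$$

#### 4.2.4 Secrecy Analysis

Condition on the pattern of modes, which is independent of $M$. Every pattern contributes a nonnegative amount to (18), since by (1) we may replace $Z^\circ$ by $Y^\circ$ one test at a time.

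Consider the pattern whose only test is at time $i$. Let $O$ denote the $k-1$ public outputs. Applying (16) to $(M,O)$ and to $O$, the difference in (18) conditioned on this pattern equals
$$\lambda\big[\mathbb E\,\psi(p_{X,S_i|M,O})-\mathbb E\,\psi(p_{X,S_i|O})\big].\tag{19}$$
Because of the masks, $S_i$ is independent of $(X,O)$. Hence $v(p_{X,S_i|O})=q^{-\ell}\le1/q$.

We claim that $v(p_{X,S_i|M,O})=1$ with probability at least $1-1/q$. For each $B\subseteq[k]\setminus\{i\}$, including the empty set, stack the $k-1$ observed products indexed by $B\cup\{i\}$. They give equations
$$L_BX(i)+N_BX(B)=o_B,\tag{20}$$
where $L_B$, $N_B$ and $o_B$ are determined by $O$. The number of equations is $(k-1)m_{B\cup\{i\}}=m_B$.

Together, these $L_B$ form a uniform matrix with $\ell$ columns and $\sum_{B\not\ni i}m_B<\ell$ rows. By a union bound over nonzero combinations of rows, it has full row rank with probability at least $1-1/q$. In that event, extend it to an invertible $\ell\times\ell$ matrix by adding a block $L_B$ of $m_B$ rows for each $B\ni i$. For nonempty $B$, set
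$$\varphi_B(x(B))=\begin{cases}o_B-N_Bx(B),&i\notin B,\\ L_Bx(i),&i\in B.\end{cases}$$
By (20), $\varphi_B(X(B))=L_BX(i)$ for every nonempty $B$. The remaining product $L_\emptyset X(i)=o_\emptyset$ is a constant given $O$. These values determine $X(i)$, and hence $S_i=X(i)-M_i$. So, given $(M,O)$, the state $S_i$ is a local function of $X$. This proves the claim.

It follows that (19) is at least $\lambda(1-2/q-2\delta)$. There are $k$ patterns with one test, each of probability $\varepsilon(1-\varepsilon)^{k-1}$. Therefore
$$C_{\rm msg}\ge\varepsilon\lambda(1-\varepsilon)^{k-1}(1-2/q-2\delta).\tag{21}$$

#### 4.2.5 The Single-Letter Rate

Take any $p_{U,X|S}$ and put $\theta=\mathbb E\,v(p_{X,S|U})$. By (17),
$$G(U)\le\varepsilon\lambda(\theta+2\delta).\tag{22}$$
For each $u$, choose a local function $f_u$ attaining $v(p_{X,S|U=u})$, with components $\varphi_B^u$.

Condition on $U=u$. In the list $\mathbf AX$, replace $A_BX(B)$ by $\varphi^u_B(X(B))$ for one nonempty $B$ at a time. Apply Lemma 2 with $E$ consisting of the other matrices and the other current entries of the list. Each replacement raises the entropy of the list given $\mathbf A$ by at most one bit. The final list determines $f_u(X)$, so
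$$H(\mathbf AX|\mathbf A,U)\ge H(f_U(X)|U)-(2^k-1).$$
Since $\Pr(S\ne f_U(X))=1-\theta$, Fano's inequality gives
$$H(\mathbf AX|\mathbf A,U)\ge H(S|U)-(1-\theta)H(S)-2^k.\tag{23}$$

The list $\mathbf AX$ consists of $\ell-m_\emptyset$ field symbols, and a test carries at most one bit. Hence
$$I(U;Y)\le(1-\beta)H(S)-H(\mathbf AX|\mathbf A,U)+1.$$
Combining this with (23),
$$D(U)\ge(\beta-1+\theta)H(S)-2^k-1.$$
Together with (22) and $\theta\le1$, this yields
$$R(\rho)\le\varepsilon\lambda\Big[\min\Big\{1,\ 1-\beta+\frac{\rho+2^k+1}{H(S)}\Big\}+2\delta\Big].\tag{24}$$

Divide (24) by (21). The factor $\varepsilon\lambda$ cancels. First choose $k$ with $\beta\ge1/e-\eta/2$, and then take $q$ large and $\varepsilon,\delta$ small. The bracket in (24) is at most $1+2\delta$, so the resulting errors are uniform in $\rho$. This proves (5).

Finally, let $0\le c<1/e$ and take $\eta<1/e-c$. Then $R(cH(S))<C_{\rm msg}\le C$, so (3) fails with the constant $c$. With this constant the right side of (4) is $\max\min\{G(U),\,cH(S)-D(U)\}$, which is at most $R(cH(S))$. So (4) fails too. ∎

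## 5 With Public Discussion

This section relates $R(\rho)$ to the capacity with a causal sender.

### 5.1 Proof of Proposition 1

#### 5.1.1 Converse

Keep the notation of Section 4.1, and put $U_i=(V,S^{i-1},Y_{i+1}^n)$. For a causal sender, $(V,S^{i-1})$ determines $X^{i-1}$. Hence $Z^{i-1}$ is independent of $(S_i,Y_i)$ given $U_i$, and $D_i(U_i,Z^{i-1})=D_i(U_i)$.

The independence of the states and the Csiszár sum identity [2] give
$$\begin{aligned}\sum_iD_i(U_i)&\le\sum_i\big[I(V,Y_{i+1}^n;S_i|S^{i-1})-I(V,S^{i-1};Y_i|Y_{i+1}^n)\big]\\&=I(V;S^n)-I(V;Y^n).\end{aligned}$$
The variable $(U_i,Z^{i-1})$ contains $(V,O_i)$. Averaging over $i$ and using (1) and (8)–(10), we obtain $C_{\rm c}(\rho)\le R(\rho)$.

#### 5.1.2 Codebook Generation

Put $\rho'=\rho+\log(H(S)+1)+5$, and let $U$ attain $R(\rho)$. We may assume that $X$ is a function of $(U,S)$. Indeed, adjoining to $U$ the independent randomness that generates $X$ neither raises $D$ nor lowers $G$.

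The strong functional representation lemma [14, Theorem 1] provides a variable $T$, independent of $S$, such that $U$ is a function of $(T,S)$ and
$$H(U|T)\le I(U;S)+\log(I(U;S)+1)+4.$$
Identifying $T$ with the map $\mathcal S\to\mathcal U$ that it selects makes it finite. Now $X$ is also a function of $(T,S)$, and
$$G(T,U)\ge R(\rho),\qquad D(T,U)=H(U|T,Y)-I(T;Y)\le\rho'-1.$$
Fix $0<\delta<1/6$. Perturb $p_T$ to have rational entries, changing these two quantities by at most $\delta$.

For large $n$ such that $p_T$ is a type, take the following standard codes [23].

- A code for the channel $T\to Y$ with $2^{n_1}$ codewords of type $p_T$ and vanishing maximal error, where $|n_1/n-I(T;Y)|\le\delta$.
- For each codeword, a Slepian–Wolf code of $n_2$ bits that recovers $U^n$ from that codeword and $Y^n$ with vanishing error, where $|n_2/n-H(U|T,Y)|\le\delta$. The codewords have the same type, so these codes may be taken to be permutations of one code.

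#### 5.1.3 Encoding

Use $L$ blocks of length $n$, and put $N=Ln$.

- In each block, a message of $n_1$ bits selects $T^n$. The sender computes $(U_i,X_i)$ causally from $(T_i,S_i)$, and at the end of the block computes the Slepian–Wolf index of $U^n$.
- The first message consists of fresh uniform bits. Each later message consists of the first $\min(n_1,n_2)$ bits of the preceding index, padded with fresh bits.
- All other index bits, including the whole last index, form the public message $\Phi$.

The number of fresh bits minus the number of public bits is $L(n_1-n_2)$. The public rate is at most $\rho'-1+3\delta+n_2/N$, which is below $\rho'-1/2$ for large $L$.

#### 5.1.4 Secrecy Analysis

Let $\Omega$ consist of the fresh bits and $U^N$. The receiver decodes the messages, assembles the indices, and recovers $U^N$. Thus $H(\Omega|Y^N,\Phi)=o(N)$ as $n\to\infty$ with $L$ fixed.

Each $T_i$ is a function of the fresh bits and $U^{i-1}$. Hence $H(\Omega)$ equals the number of fresh bits plus $NH(U|T)$, and the law of $Z^N$ given $\Omega$ is $\prod_ip(z_i|t_i,u_i)$. By concavity of mutual information in the input law, $I(\Omega;Z^N)\le NI(T,U;Z)$. Subtracting this and the length of $\Phi$ from $H(\Omega)$ gives
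$$\frac1NH(\Omega|Z^N,\Phi)\ge H(U|T)+\frac{n_1-n_2}n-I(T,U;Z)\ge G(T,U)-2\delta.$$

Now repeat the $N$-use experiment independently. By the one-way distillation theorem [3], [4], one further public message, of rate arbitrarily close to $H(\Omega|Y^N,\Phi)$ per experiment, achieves the key rate
$$H(\Omega|Z^N,\Phi)-H(\Omega|Y^N,\Phi)$$
per experiment. For large $n$ the total public rate stays below $\rho'$. Therefore $C_{\rm c}(\rho')\ge R(\rho)-3\delta$, and we let $\delta\to0$. ∎

### 5.2 Proof of Theorem 3

Inequality (6) follows from (7) and the second inequality of Proposition 1.

For the converse, take a channel from Theorem 2 with $\eta<1/e-c$. The first inequality of Proposition 1 gives
$$C_{\rm c}(cH(S))\le R(cH(S))\le\Big(1-\frac1e+c+\eta\Big)C(0)<C(0).$$
Since $\eta$ can be arbitrarily small, $H(S)$ can be arbitrarily large. ∎
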